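# A Short Convergence Proof for the Preconditioned Alternating Projection Algorithm in ECT Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Krol, Li, Shen and Xu on the convergence of the preconditioned alternating projection algorithm (PAPA) for maximum *a posteriori* emission computed tomography. As in that theorem, the background counts are positive, the preconditioner is a fixed positive diagonal matrix, and each iteration makes one dual update. We control both projections onto the nonnegative orthant by a single inequality in two real variables, which is checked by looking at signs. The proof needs no saddle-point lemma, conjugate function or weighted proximity operator. It applies to every finite nonnegative convex penalty and every nonnegative system matrix without zero columns. It also yields the step-size range that Chen, Huang and Zhang obtained for the unpreconditioned iteration, which is larger than the original one.

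## 1 Introduction

Emission computed tomography (ECT) estimates the distribution of a radioactive tracer from photon counts, which are usually modeled as Poisson random variables [6]. The maximum *a posteriori* (MAP) estimate minimizes the negative log-likelihood plus a penalty, such as the total variation, over all nonnegative images. A numerical method must therefore handle a logarithmic data term, a nonsmooth penalty and a constraint together.

Krol, Li, Shen and Xu [3] introduced PAPA for this problem. Each iteration projects onto the nonnegative orthant, updates a dual variable, and projects again. Without preconditioning, it is closely related to the alternating extragradient method of Bonettini and Ruggiero [1]. The main theoretical result of [3], Theorem 4.7, states that the iterates converge when the preconditioner is fixed and the steps are small enough. Its proof passes through five lemmas and a proposition in Section 4 of that paper.

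The simplest earlier proof that we know of is due to Chen, Huang and Zhang [2]. They treat the unpreconditioned iteration with a general proximity operator in place of the projection and a data term with globally Lipschitz gradient, and they enlarge the range of step sizes. Tang, Wu and Zhu [7] derived the same iteration from forward-backward splitting with one inner dual step, referring to [2] for its convergence. In both [2] and [3], the main work lies in combining three variational inequalities for the primal variable: one for each projection and one at the solution.

In this paper we avoid that work. The projection onto the orthant acts on each coordinate separately, and both projections in an iteration apply the same nondecreasing 1-Lipschitz function to that coordinate. One elementary property of such functions then gives the entire primal estimate, with the diagonal preconditioner included. Inequalities of this type are classical in control theory [8]; see also the off-by-one constraint in [4, Section 3.3]. Our contribution is the resulting proof of Theorem 4.7 of [3]. We use no result of [2] or [3], only textbook facts about subdifferentials.

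The paper has six sections. Section 2 describes the model, and Section 3 gives the fixed-point equations and the algorithm. Convergence is proved in Section 4. Section 5 compares the proof with earlier ones, and Section 6 contains concluding remarks.

## 2 The MAP Model for ECT Reconstruction

In this section we state the reconstruction problem and check that it has a solution.

Products $x\odot y$, quotients, logarithms, addition of a scalar and the positive part $x_+:=\max\{x,0\}$ are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. Throughout, we make the standing assumptions of [3]:

- $A$ is an $m\times d$ matrix with nonnegative entries and no zero column, and $g\in\mathbb R^m_+$;
- $\gamma$ and $\lambda$ are positive numbers, and $B$ is an $n\times d$ matrix;
- $\varphi:\mathbb R^n\to[0,\infty)$ is convex.

The model is

$$
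\min\{F(f)+\lambda\varphi(Bf): f\in\mathbb R^d_+\},\qquad F(f):=\langle Af,1\rangle-\langle\ln(Af+\gamma),g\rangle. \tag{1}
$$

The function $F$ is convex and smooth on the open convex set where all components of $Af+\gamma$ are positive. This set contains $\mathbb R^d_+$, and on it

$$
\nabla F(f)=A^\top\Big(1-\frac{g}{Af+\gamma}\Big). \tag{2}
$$

**Proposition 2.1.** *Problem (1) has a solution.*

*Proof.* Each function $t\mapsto t-g_i\ln(t+\gamma)$ is bounded below on $[0,\infty)$ and tends to $\infty$ with $t$. By the assumptions on $A$, some component of $Af$ is large whenever $f\in\mathbb R^d_+$ has large norm. Since $\varphi\ge0$, the continuous objective in (1) is coercive on $\mathbb R^d_+$. ☐

## 3 Fixed-Point Equations and the Algorithm

We now express the solutions of (1) as fixed points and write down the iteration.

Fix $\beta,\mu>0$ and a $d\times d$ diagonal matrix $S$ with positive diagonal entries. Put $\tau:=\beta/\lambda$ and $\rho:=\beta\mu$, and define

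$$
W(f,b):=f-S\big(\tau\nabla F(f)+\rho B^\top b\big),\qquad Q:=\mathcal I-\operatorname{prox}_{\mu^{-1}\varphi},
$$

where $\operatorname{prox}_\psi(x)$ is the minimizer of $\psi+\frac12\|\cdot-x\|^2$. The optimality condition for this minimizer says that $q=Q(x)$ if and only if $\mu q\in\partial\varphi(x-q)$. Monotonicity of $\partial\varphi$ therefore gives

$$
\|Q(x)-Q(y)\|^2\le\langle Q(x)-Q(y),x-y\rangle. \tag{3}
$$

In particular, $Q$ is continuous.

Starting from $(f^{(0)},b^{(0)})\in\mathbb R^d_+\times\mathbb R^n$, PAPA computes

$$
\begin{cases}
h^{(k)}=W(f^{(k)},b^{(k)})_+,\\
b^{(k+1)}=Q(b^{(k)}+Bh^{(k)}),\\
f^{(k+1)}=W(f^{(k)},b^{(k+1)})_+.
\end{cases} \tag{4}
$$

This is scheme (23), equivalently (24), of [3], with the gradients written out. The associated equations for $(f,b)\in\mathbb R^d_+\times\mathbb R^n$ are

$$
f=W(f,b)_+,\qquad b=Q(b+Bf). \tag{5}
$$

Substituting the first equation into the second shows that (5) is equivalent to equations (21)-(22) of [3].

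**Proposition 3.1.** *A vector $f\in\mathbb R^d_+$ solves (1) if and only if $(f,b)$ solves (5) for some $b\in\mathbb R^n$. In particular, (5) has a solution.*

*Proof.* We use the standard optimality condition [5, Theorems 23.8, 23.9 and 27.4]. Since $F$ is convex and differentiable near $\mathbb R^d_+$ and $\varphi$ is finite and convex, $f\in\mathbb R^d_+$ solves (1) if and only if there is $b$ with $\mu b\in\partial\varphi(Bf)$ such that $\xi:=\nabla F(f)+\lambda\mu B^\top b$ satisfies $\langle\xi,u-f\rangle\ge0$ for all $u\in\mathbb R^d_+$.

The inclusion is the second equation of (5). The condition on $\xi$ means that $\xi_j\ge0$ and $f_j\xi_j=0$ for every $j$. This is equivalent to $f=(f-\tau S\xi)_+$, the first equation of (5). The last assertion follows from Proposition 2.1. ☐

## 4 Convergence Analysis

In this section we prove that the iteration (4) converges. We start with the scalar inequality that controls the two projections.

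**Lemma 4.1.** *If $p:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz with $p(0)=0$, then for all $s,t\in\mathbb R$,*

$$
p(s)^2+p(t)^2-2s\,p(t)\le(s-t)^2. \tag{6}
$$

*Proof.* The number $p(s)$ lies between $0$ and $s$, and $p(t)$ lies between $0$ and $t$. If $st\le0$, the left side is at most $s^2+t^2+2|st|=(s-t)^2$. If $st>0$, then $s\,p(t)\ge p(s)p(t)$, so the left side is at most $(p(s)-p(t))^2\le(s-t)^2$. ☐

We next show that an iteration does not increase the distance to a solution. To this end, let $\langle x,y\rangle_S:=\langle S^{-1}x,y\rangle$ and $\|x\|_S^2:=\langle x,x\rangle_S$, and set

$$
\kappa_1:=\frac{\beta\|g\|_\infty\|A\|_2^2\|S\|_2}{2\lambda\gamma^2},\qquad \kappa_2:=\beta\mu\|B\|_2^2\|S\|_2.
$$

**Lemma 4.2.** *If $(f_\star,b_\star)$ is any solution of (5) and $e^{(k)}:=\|f^{(k)}-f_\star\|_S^2+\rho\|b^{(k)}-b_\star\|^2$, then*

$$
e^{(k+1)}\le e^{(k)}-(1-\kappa_1)\|f^{(k)}-h^{(k)}\|_S^2-\rho(1-\kappa_2)\|b^{(k+1)}-b^{(k)}\|^2. \tag{7}
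$$

*Proof.* Write $f,b,h,f',b'$ for $f^{(k)},b^{(k)},h^{(k)},f^{(k+1)},b^{(k+1)}$, and put

$$
c:=\langle B(h-f_\star),b'-b_\star\rangle,\qquad D:=\langle\nabla F(f)-\nabla F(f_\star),h-f_\star\rangle.
$$

*The projections.* Let $w:=W(f_\star,b_\star)$, $s:=W(f,b')-w$ and $t:=W(f,b)-w$. The function $p_j(x):=(w_j+x)_+-(w_j)_+$ satisfies the hypotheses of Lemma 4.1. Since $w_+=f_\star$, it sends $s_j$ to $(f'-f_\star)_j$ and $t_j$ to $(h-f_\star)_j$. Dividing (6) by $S_{jj}$ and summing over $j$ gives

$$
\|f'-f_\star\|_S^2\le2\langle s,h-f_\star\rangle_S-\|h-f_\star\|_S^2+\|s-t\|_S^2.
$$

By the definition of $W$, we have $\langle s,h-f_\star\rangle_S=\langle f-f_\star,h-f_\star\rangle_S-\tau D-\rho c$ and $s-t=-\rho SB^\top(b'-b)$. Hence

$$
\|f'-f_\star\|_S^2\le\|f-f_\star\|_S^2-\|f-h\|_S^2-2\tau D-2\rho c+\rho\kappa_2\|b'-b\|^2. \tag{8}
$$

*The dual update.* Inequality (3) with $x=b+Bh$ and $y=b_\star+Bf_\star$ reads $\|b'-b_\star\|^2\le\langle b'-b_\star,b-b_\star\rangle+c$, that is,

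$$
\|b'-b_\star\|^2\le\|b-b_\star\|^2-\|b'-b\|^2+2c. \tag{9}
$$

*The data term.* Let $u:=A(f-f_\star)$ and $v:=A(h-f_\star)$. By (2),

$$
D=\sum_{i=1}^m\omega_iu_iv_i,\qquad \omega:=\frac{g}{(Af+\gamma)\odot(Af_\star+\gamma)}.
$$

Here $0\le\omega_i\le\|g\|_\infty/\gamma^2$, because $Af$ and $Af_\star$ are nonnegative. From $-4u_iv_i\le(u_i-v_i)^2$ and $\|x\|^2\le\|S\|_2\|x\|_S^2$ we get

$$
-2\tau D\le\frac{\tau\|g\|_\infty}{2\gamma^2}\|A(f-h)\|^2\le\kappa_1\|f-h\|_S^2. \tag{10}
$$

Add (8), (10) and $\rho$ times (9). The terms in $c$ and $D$ cancel, leaving (7). ☐

We can now prove the convergence theorem.

**Theorem 4.3.** *Let the assumptions of Section 2 hold, and let $S$ be a fixed diagonal matrix with positive diagonal entries. If $\beta,\mu>0$ satisfy*

$$
\beta\|g\|_\infty\|A\|_2^2\|S\|_2<2\lambda\gamma^2,\qquad \beta\mu\|B\|_2^2\|S\|_2<1, \tag{11}
$$

*then for every initial pair in $\mathbb R^d_+\times\mathbb R^n$, the sequence $(f^{(k)},b^{(k)})$ generated by (4) converges to a solution $(\widehat f,\widehat b)$ of (5), and $\widehat f$ solves (1).*

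*Proof.* Condition (11) says that $\kappa_1,\kappa_2<1$. Apply Lemma 4.2 to a solution provided by Proposition 3.1. The nonnegative sequence $e^{(k)}$ is nonincreasing, so the iterates are bounded and $e^{(k)}-e^{(k+1)}\to0$. By (7), $f^{(k)}-h^{(k)}\to0$ and $b^{(k+1)}-b^{(k)}\to0$.

Let $(\widehat f,\widehat b)$ be the limit of a subsequence of the iterates. Passing to the limit along it in the first two lines of (4) shows that $(\widehat f,\widehat b)$ solves (5). We may therefore take $(f_\star,b_\star)=(\widehat f,\widehat b)$ in Lemma 4.2. With this choice, $e^{(k)}$ is nonincreasing and has a subsequence tending to $0$, so $e^{(k)}\to0$. Finally, $\widehat f$ solves (1) by Proposition 3.1. ☐

Theorem 4.7 of [3] assumes that $\varphi$ is also positively homogeneous and that, for some $\varepsilon\in(0,1)$,

$$
0<\beta\le\frac{(1-\varepsilon)\lambda\gamma^2}{2\|g\|_\infty\|A\|_2^2\|S\|_2},\qquad 0<\beta\mu\le\frac{1-\varepsilon}{2\|B\|_2^2\|S\|_2}.
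$$

These conditions give $\kappa_1<1/4$ and $\kappa_2<1/2$. Thus Theorem 4.3 contains that theorem in full.

We remark that finiteness and nonnegativity of $\varphi$ were needed only in Propositions 2.1 and 3.1. For any proper lower semicontinuous convex $\varphi$, the same proof shows that under (11) the iterates converge to a solution of (5), provided that one exists.

## 5 Comparison with Earlier Proofs

We indicate here what the proof shares with [2] and [3] and what it removes.

Up to scaling, the quantity $e^{(k)}$ is the one used in [3] and, for $S=I$, in [2]. The subsequence argument is the usual one for Fejér monotone sequences and appears in [3] as well. Estimate (9) is inequality (3.1) of [2], and (10) is a standard three-point gradient bound, verified directly for the Poisson term. For $S=I$, the range (11) is that of [2, Theorem 3.1], with Lipschitz constant $\|g\|_\infty\|A\|_2^2/\gamma^2$.

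The proof in [3] identifies $Q$ as a projection by conjugate duality and introduces weighted proximity operators. It then establishes three projection estimates, a saddle-point property and two Lipschitz bounds, and combines them in a separate lemma. Section 4 above uses Lemma 4.1 and the explicit bound (10) in place of these steps.

The proof in [2] has three stages:

1. Its Lemma 3.1 combines subgradient inequalities at the two primal points.
2. Its Lemma 3.2 adds a third one at the solution, regroups the sum by completing squares, and applies cocoercivity of the gradient. The resulting estimate has four remainder terms.
3. Its Lemma 3.3 disentangles these terms to show that successive iterates approach each other, after which a fixed-point lemma is invoked.

In our proof, the three subgradient inequalities and the regrouping are replaced by the sign check in Lemma 4.1. The two remainders in (7) are exactly the residuals needed to pass to the limit in (4), so the third stage is unnecessary. Moreover, applying [2] to PAPA requires a change of variables to remove $S$. It also requires modifying $F$ outside the orthant, since [2] assumes a Lipschitz gradient on the whole space. Neither reduction is needed here.

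The simplification comes from the coordinatewise form of the constraint in (1). The theorem of [2] also covers nonseparable constraints, to which Lemma 4.1 does not apply.

## 6 Concluding Remarks

We have derived the convergence of PAPA from one scalar inequality for the projections, the monotonicity of $\partial\varphi$, and a direct bound on the Poisson term. Like the original theorem, the result concerns a fixed diagonal preconditioner and one dual update per iteration. It makes no claim about the variants in [3] that keep changing the preconditioner or that repeat the dual update.
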